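# AN EXACT SERIES TEST FOR WEAKLY DEPENDENT NOISE IN STOCHASTIC ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when weak dependence of a centered noise $(\zeta_n)$, with coefficients $\varepsilon_r$, guarantees the almost sure convergence of the series $\sum c_n\zeta_n$ used in the ODE method. Weak dependence is taken in the sense of Doukhan and Louhichi, with an arbitrary factor depending on the number of variables. Let the gains $c_n\ge0$ be nonincreasing, let $\sum\varepsilon_r<\infty$, and let $r^2\varepsilon_r$ be bounded or nondecreasing. Then the series converges for every bounded noise of this kind if and only if $\sum c_n^2\log^2(2+n^3c_n^2\varepsilon_n)<\infty$. The same test holds for noise with polynomial tails of order $k>2$, under a stronger summability assumption. For $k>3$, all square summable gains are admissible if and only if $\varepsilon_r=O(r^{-2})$.

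**2020 AMS Subject Classification:** Primary 62L20; Secondary 60F15, 60E15.

**Key words and phrases:** Stochastic approximation, weak dependence, maximal inequality, Rademacher–Menshov theorem.

## 1. INTRODUCTION

Let $(Z_n)$ be the algorithm in $\mathbf R^d$ given by

$$Z_{n+1}=Z_n+\gamma_n\big(h(Z_n)+\rho_n\big)+c_n\zeta_n. \tag{1}$$

Here $\gamma_n\ge0$ and $c_n$ are deterministic, $\gamma_n\to0$, $\sum\gamma_n=\infty$, the remainder $\rho_n$ tends to zero almost surely (a.s.), and $(\zeta_n)$ is a centered noise. The usual way of comparing (1) with the ordinary differential equation (ODE) $\dot z=h(z)$ starts from the property

$$\sum_{n\ge1}c_n\zeta_n\quad\text{converges a.s.} \tag{2}$$

For martingale differences with bounded variances, (2) follows from $\sum c_n^2<\infty$; see [12] for recent sharp step size conditions in the martingale case. Doukhan and Brandière [3] gave sufficient conditions for (2) when the noise is weakly dependent. Our purpose is to replace them by a necessary and sufficient one.

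Throughout, $\varepsilon=(\varepsilon_r)_{r\ge0}$ is nonincreasing, tends to zero, and has $\varepsilon_0=1$. Following [4] and [3], a real sequence $(\zeta_n)$ is *$\varepsilon$-weakly dependent* if, for some finite function $C$,

$$\big|\operatorname{Cov}\big(f(\zeta_{t_1},\dots,\zeta_{t_u}),\,g(\zeta_{t_{u+1}},\dots,\zeta_{t_{u+v}})\big)\big|\le C(u,v)(\operatorname{Lip}f+\operatorname{Lip}g)\,\varepsilon_r \tag{3}$$

whenever $t_1\le\dots\le t_u<t_u+r\le t_{u+1}\le\dots\le t_{u+v}$ and $|f|,|g|\le1$. Lipschitz constants refer to the $\ell^1$ norm.

For bounded noise and square summable gains, the condition of [3] is $\sum r^{p-2}\varepsilon_r<\infty$ for an integer $p>2$. For tails of order $t^{-k}$ it is $\sum r^{p-2}\varepsilon_r^{(k-p)/k}<\infty$ with $p<k$. The moment bounds of [3] control an absolute moment for even $p$. With $p=4$ and $\varepsilon_r\asymp r^{-a}$, the second condition reads $k>4$ and $a>3k/(k-4)$.

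Other results for such non-causal dependence also rest on a moment of order greater than two. Doukhan and Louhichi [4] bound the fourth moment of unweighted sums when the covariances of products are $O(r^{-2})$. Gaposhkin [6] and Longnecker and Serfling [10] treat series of weakly multiplicative variables. For unweighted stationary sums with $k$ moments, Doukhan and Wintenberger [5] bound a moment of order $2+\delta$ if $a>2+1/(k-2)$ ($\kappa$-dependence) or $a>4+2/(k-2)$ ($\eta$- or $\lambda$-dependence).

For slower rates there is the second order theory. With summable covariances, the Rademacher–Menshov theorem gives (2) if $\sum c_n^2\log^2n<\infty$. Tandori [13] proved that this condition is exact for monotone coefficients and general orthonormal systems. Gaposhkin [7] found sharp conditions for classes defined by the decay of correlations.

We show that these two regimes are joined by the single test

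$$\sum_{n\ge1}c_n^2\log^2\big(2+n^3c_n^2\varepsilon_n\big)<\infty. \tag{4}$$

Section 2 gives a maximal inequality for arbitrary real gains. Section 3 gives matching counterexamples and the main result, Theorem 3.2: for nonincreasing gains, and under the summability and regularity assumptions (5) and (10) on $\varepsilon$, the test (4) is necessary and sufficient for (2) to hold for every noise in the class. We also find that, for $\varepsilon_r\asymp r^{-a}$ and tails of order $k>2$, all square summable gains are admissible exactly when $a\ge2$ and $a>1+1/(k-2)$. Section 4 applies this to the Robbins–Monro and Kiefer–Wolfowitz algorithms. The longer proofs are in Section 5, and the Appendix proves an extension of the Chentsov–Billingsley inequality which they use.

As in [3], the function $C$ is unrestricted. The sufficient conditions also hold for the $\eta$-, $\kappa$- and $\lambda$-dependent classes of [5], but we do not claim necessity within those classes. The causal coefficients and the regression algorithm also studied in [3] are not considered here.

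## 2. WEAKLY DEPENDENT NOISE

For $2<k<\infty$, let $\mathcal N(\varepsilon,k)$ be the class of centered $\varepsilon$-weakly dependent sequences such that

$$\sup_n\sup_{t>0}t^kP(|\zeta_n|>t)<\infty .$$

Let $\mathcal N(\varepsilon,\infty)$ be the class of uniformly bounded ones. Stationarity is not required. Our summability assumption is

$$\sum_r\varepsilon_r<\infty\ \text{ if }k=\infty;\qquad \sum_r\varepsilon_r^{\theta}<\infty\ \text{ for some }0<\theta<\frac{k-2}{k-1}\ \text{ if }k<\infty. \tag{5}$$

We write $\log$ for the logarithm to base 2 and $\ln$ for the natural one. For $j\ge0$ put

$$D_j=\{2^j,\dots,2^{j+1}-1\},\qquad \sigma_j^2=\sum_{n\in D_j}c_n^2,\qquad L_j=\max_{0\le r\le2^j}(r+1)^2\varepsilon_r,$$

and

$$\Psi=\sum_{j\ge0}\sigma_j^2\log^2(2+L_j\sigma_j^2). \tag{6}$$

**PROPOSITION 2.1.** *Let $2<k\le\infty$, assume (5), and let $(\zeta_n)\in\mathcal N(\varepsilon,k)$. There is a constant $A$ such that, for every real sequence $(c_n)$,*

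$$\Big\|\sup_N\Big|\sum_{n\le N}c_n\zeta_n\Big|\Big\|_2\le A\big(\Psi^{1/2}+\Psi^{1/4}\big). \tag{7}$$

*If $\Psi<\infty$, then (2) holds.*

The proof uses (3) only for $u+v\le4$ and for Lipschitz constants at most 1. This is why it also covers the classes of [5]. For noise in $\mathbf R^d$, the proposition is applied to each coordinate.

If $\varepsilon_r=O(r^{-2})$, then $(L_j)$ is bounded, and $\Psi<\infty$ is equivalent to $\sum c_n^2<\infty$. In all cases (5) gives $L_j=O(2^j)$, so the Rademacher–Menshov condition implies $\Psi<\infty$.

## 3. DIVERGENCE AND THE EXACT TEST

Our bounded counterexamples take values in $[-1,1]$ and satisfy a stronger inequality than (3). For the same indices and all bounded measurable $f,g$,

$$\big|\operatorname{Cov}\big(f(\zeta_{t_1},\dots,\zeta_{t_u}),\,g(\zeta_{t_{u+1}},\dots,\zeta_{t_{u+v}})\big)\big|\le3(u+v)^2\|f\|_\infty\|g\|_\infty\,\varepsilon_r. \tag{8}$$

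Since $|f-f(0)|\le u\operatorname{Lip}f$ on $[-1,1]^u$, this implies (3) with $C(u,v)=3(u+v)^3$.

**PROPOSITION 3.1.** *Let $\sum\varepsilon_r<\infty$, and let $(c_n)$ be a nonnegative nonincreasing sequence for which (4) fails. There is a centered sequence $(\zeta_n)$ with values in $\{-1,1\}$ which satisfies (8) and for which $\sum c_n\zeta_n$ diverges a.s. If $\sum c_n^2<\infty$, it can be chosen so that*

$$\limsup_{j\to\infty}\ \max_{I\subset D_j}\Big|\sum_{n\in I}c_n\zeta_n\Big|\ge\frac14\quad\text{a.s.}, \tag{9}$$

*where $I$ runs over intervals.*

The two propositions match if, for some constant $A$,

$$r^2\varepsilon_r\le A(1+n^2\varepsilon_n)\qquad(1\le r\le n). \tag{10}$$

This holds in particular when $r^2\varepsilon_r$ is bounded or nondecreasing.

**THEOREM 3.2.** *Let $2<k\le\infty$, assume (5) and (10), and let $(c_n)$ be nonnegative and nonincreasing. Then (2) holds for every $(\zeta_n)\in\mathcal N(\varepsilon,k)$ if and only if (4) holds.*

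Proof. Condition (5) implies $\sum\varepsilon_r<\infty$, so necessity follows from Proposition 3.1.

Assume (4). Then $(\sigma_j)$ is bounded. For $j\ge1$ we have $\sigma_j^2\le2^jc_{2^j}^2\le2\sum_{n\in D_{j-1}}c_n^2$. By (10) and monotonicity, there is a constant $A'$ such that, for all $n\in D_{j-1}$,

$$L_j\sigma_j^2\le A'\big(1+8^jc_{2^j}^2\varepsilon_{2^j}\big)\le8A'\big(1+n^3c_n^2\varepsilon_n\big).$$

Hence $\Psi<\infty$, and Proposition 2.1 applies. ∎

Say that a class of noises has the *Kolmogorov property* if (2) holds for each of its members and each square summable $(c_n)$. The next result does not need (10).

**THEOREM 3.3.** (i) *Let $3<k\le\infty$. Then $\mathcal N(\varepsilon,k)$ has the Kolmogorov property if and only if $\varepsilon_r=O(r^{-2})$. If this condition is violated, then (2) fails for some bounded strictly stationary centered noise satisfying (8) and some nonincreasing square summable gains.*

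(ii) *Let $2<k<\infty$ and $\varepsilon_r=(r+1)^{-a}$ with $a>0$. Then $\mathcal N(\varepsilon,k)$ has the Kolmogorov property if and only if $a\ge2$ and $a>(k-1)/(k-2)$.*

For example, with $k=5$ the exact condition is $a\ge2$, while the condition of [3] with $p=4$ is $a>15$.

## 4. EXAMPLES OF APPLICATION

**4.1. Robbins–Monro algorithm.** Consider (1) with a Lipschitz function $h$ such that $h(z^*)=0$ and, for some $\lambda>0$,

$$\langle h(z),z-z^*\rangle\le-\lambda|z-z^*|^2\qquad(z\in\mathbf R^d).$$

**COROLLARY 4.1.** (i) *Assume (5) and $\Psi<\infty$. If each coordinate of the noise belongs to $\mathcal N(\varepsilon,k)$, then $Z_n\to z^*$ a.s.*

(ii) *Assume $\gamma_n=O(1/n)$ and $\sum\varepsilon_r<\infty$. Let $(c_n)$ be nonnegative, nonincreasing and square summable, and suppose that (4) fails. Then $P(Z_n\to z^*)=0$ for some noise with coordinates in $\mathcal N(\varepsilon,\infty)$.*

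Proof. (i) The tails $R_n=\sum_{i\ge n}c_i\zeta_i$ tend to zero a.s. Put $Y_n=Z_n+R_n-z^*$. Then

$$Y_{n+1}=Y_n+\gamma_nh(z^*+Y_n)+o(\gamma_n).$$

For large $n$ this gives $|Y_{n+1}|\le(1-\lambda\gamma_n/2)|Y_n|+o(\gamma_n)$. Since $\sum\gamma_n=\infty$, we get $Y_n\to0$.

(ii) Put the noise of Proposition 3.1 in the first coordinate and zero in the others. The sums $\sum_{n\in D_j}\gamma_n$ are bounded. On the event $\{Z_n\to z^*\}$, summing (1) over an interval $I\subset D_j$ therefore shows that $\sum_{n\in I}c_n\zeta_n\to0$ as $j\to\infty$, uniformly in $I$. This is excluded by (9). ∎

Thus, in the setting of Theorem 3.2, with $\gamma_n=O(1/n)$ and square summable gains, (4) is exact for the algorithm itself. For larger drift steps we assert only its sufficiency.

**4.2. Kiefer–Wolfowitz algorithm.** Let $V$ be strongly convex with Lipschitz gradient. In the form given in [3], the Kiefer–Wolfowitz algorithm with steps $1/n$ and difference widths $b_n$ is (1) with

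$$h=-2\nabla V,\qquad \gamma_n=1/n,\qquad \rho_n=O(b_n^2),\qquad c_n=1/(nb_n).$$

The test tells how small the widths may be. The table gives the exact condition for convergence under every noise with coordinates in $\mathcal N(\varepsilon,\infty)$. The formulas are meant for large $n$, and $\beta$ ranges over the values for which $\sum c_n^2<\infty$.

| order of $\varepsilon_r$ | $nb_n^2$ | exact condition |
|---|---|---|
| $r^{-a}$, $a\ge2$ | $(\ln n)^\beta$ | $\beta>1$ |
| $r^{-2}\exp((\ln r)^s)$, $0<s<1$ | $(\ln n)^\beta$ | $\beta>1+2s$ |
| $r^{-a}$, $1<a<2$ | $(\ln n)^\beta$ | $\beta>3$ |
| $r^{-2}(\ln r)^s$, $0<s\le1$ | $\ln n\,(\ln\ln n)^\beta$ | $\beta>1$ |
| $r^{-2}(\ln r)^s$, $s>1$ | $\ln n\,(\ln\ln n)^\beta$ | $\beta>3$ |

The jump between the last two lines comes from the presence of $c_n$ inside the logarithm in (4).

## 5. PROOFS

The notation $x\lesssim y$ means $x\le Ay$ with an absolute constant $A$.

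**5.1. Two maximal inequalities.** For random variables $s_0,\dots,s_N$ put

$$m(a,t,b)=\min(|s_t-s_a|,|s_b-s_t|),\qquad M(a,b)=\max_{a\le t\le b}m(a,t,b).$$

**LEMMA 5.1.** *Let $\mu_1,\dots,\mu_N$ and $\tau_1,\dots,\tau_{N-1}$ be nonnegative, and suppose that*

$$E\,m(a,t,b)^4\le(\mu_{a+1}+\dots+\mu_b)^2+\tau_t\qquad(0\le a<t<b\le N).$$

*Then $\|M(0,N)\|_4\lesssim(\sum\mu_t)^{1/2}+(\sum\tau_t)^{1/4}$.*

With $\tau=0$ this is a moment form of the Chentsov–Billingsley inequality ([1], Section 12). The proof is in the Appendix.

**LEMMA 5.2.** *Let $(X_n)$ be bounded centered variables and let $B\ge1$. Suppose that*

$$\sup_s\sum_t|EX_sX_t|\le1 \tag{11}$$

*and that, for $t_1\le t_2\le t_3\le t_4$ and $u=1,2,3$,*

$$|\operatorname{Cov}(X_{t_1}\cdots X_{t_u},X_{t_{u+1}}\cdots X_{t_4})|\le B\varepsilon_{t_{u+1}-t_u}. \tag{12}$$

*Put $K_j=BL_j\sigma_j^2$ and $\Psi_B=\sum_j\sigma_j^2\log^2(2+K_j)$. Then*

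$$\Big\|\sup_N\Big|\sum_{n\le N}c_nX_n\Big|\Big\|_2\lesssim\Psi_B^{1/2}+\Psi_B^{1/4}.$$

Proof. By monotone convergence we may assume that $(c_n)$ has finite support. By (11), for all real $(a_n)$,

$$\sum_{s,t}|a_sa_t\,EX_sX_t|\le\sum_na_n^2. \tag{13}$$

As in [4], we cut an ordered quadruple at its largest gap $r$. Since the variables are centered, (12) gives

$$|EX_{t_1}X_{t_2}X_{t_3}X_{t_4}|\le|EX_{t_1}X_{t_2}|\,|EX_{t_3}X_{t_4}|+B\varepsilon_r,\qquad r\ge\frac{t_4-t_1}{3}. \tag{14}$$

*Step 1. Fourth moments in one block.* Let $(a_n)$ be supported by $D_j$. Let $a_t^*$ be the supremum of the averages of $|a_n|$ over intervals containing $t$. The Hardy–Littlewood maximal theorem [8] states that $\sum(a_t^*)^2\lesssim\sum a_t^2$. Summing first over $t_2$ and $t_3$, we get

$$\sum_{t_1\le t_2\le t_3\le t_4}\frac{|a_{t_1}a_{t_2}a_{t_3}a_{t_4}|}{(t_4-t_1+1)^2}\le\sum_{t_1,t_4}|a_{t_1}|a_{t_1}^*\,|a_{t_4}|a_{t_4}^*\lesssim\Big(\sum a_n^2\Big)^2.$$

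For a quadruple in $D_j$, the gap in (14) satisfies $\varepsilon_r\le9L_j(t_4-t_1+1)^{-2}$. Since $BL_j\ge1$, (13) and (14) yield

$$E\Big(\sum a_nX_n\Big)^4\lesssim BL_j\Big(\sum a_n^2\Big)^2. \tag{15}$$

*Step 2. Maxima inside the blocks.* Fix $j$ with $\sigma_j>0$. Divide $[0,1]$ into consecutive intervals $J_n$ of lengths $c_n^2/\sigma_j^2$, for $n\in D_j$ with $c_n\ne0$. Put

$$F(x)=\sum_n\frac{|J_n\cap[0,x]|}{|J_n|}\,c_nX_n .$$

The function $F$ is continuous, and its values include all the partial sums of the block. An increment $F(y)-F(x)$ has the form $\sum a_nX_n$ with $\sum a_n^2\le|y-x|\sigma_j^2$.

Let $\Delta_l$ be the largest absolute increment of $F$ over the $2^l$ dyadic intervals of length $2^{-l}$. Then $\sup|F|\le\sum_{l\ge0}\Delta_l$. By (13) and (15),

$$E\Delta_l^2\le\sigma_j^2,\qquad E\Delta_l^4\lesssim2^{-l}K_j\sigma_j^2.$$

Let $U_j$ be the sum of the $\Delta_l$ with $l<\lceil\log(2+K_j)\rceil$, and let $V_j$ be the sum of the others. Then $\|U_j\|_2\le2\sigma_j\log(2+K_j)$ and $EV_j^4\lesssim\sigma_j^2$. Therefore

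$$\Big\|\sup_j\max_{N\in D_j}\Big|\sum_{n=2^j}^Nc_nX_n\Big|\Big\|_2\le\Big(\sum_jEU_j^2\Big)^{1/2}+\Big(\sum_jEV_j^4\Big)^{1/4}\lesssim\Psi_B^{1/2}+\Psi_B^{1/4}. \tag{16}$$

*Step 3. Separated blocks.* Put $Y_j=\sum_{n\in D_j}c_nX_n$. Let $j_1<\dots<j_N$ have successive differences at least $w\ge2$, and suppose that $K_{j_t}\le K$ for all $t$. Set

$$s_t=Y_{j_1}+\dots+Y_{j_t},\qquad \mu_t=\sigma_{j_t}^2,\qquad v=\sum_t\mu_t,$$

with $s_0=0$. We claim that

$$\big\|\max_t|s_t|\big\|_2\lesssim v^{1/2}+(K2^{-w}v)^{1/4}. \tag{17}$$

For $a<t<b$ we have

$$E\,m(a,t,b)^4\le E(s_t-s_a)^2(s_b-s_t)^2\le4\sum|c_{t_1}c_{t_2}c_{t_3}c_{t_4}|\,|EX_{t_1}X_{t_2}X_{t_3}X_{t_4}|.$$

Here $t_1\le t_2$ run over the blocks of $s_t-s_a$, and $t_3\le t_4$ over those of $s_b-s_t$. By (13), the first term of (14) contributes at most

$$4(\mu_{a+1}+\dots+\mu_t)(\mu_{t+1}+\dots+\mu_b)\le(\mu_{a+1}+\dots+\mu_b)^2.$$

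For the second term, let $t_3\in D_i$ and $t_4\in D_l$, so that $j_t+w\le i\le l$. Then $t_1<2^{l-1}$, and hence $r>2^{l-3}$. For both $x=i$ and $x=l$ we get

$$\varepsilon_r\le\varepsilon_{\lfloor2^{x-3}\rfloor}\le64\cdot4^{-x}L_x .$$

Taking the geometric mean gives $\varepsilon_r\le64\cdot2^{-i-l}(L_iL_l)^{1/2}$. Also $\sum_{n\in D_x}|c_n|\le2^{x/2}\sigma_x$. Thus, for fixed $t_1,t_2$,

$$\sum_{t_3\le t_4}|c_{t_3}c_{t_4}|\,B\varepsilon_r\le64K\sum_{i,l\ge j_t+w}2^{-(i+l)/2}\lesssim K2^{-j_t-w}.$$

After summation over $t_1,t_2$, the hypothesis of Lemma 5.1 holds with $\tau_t$ equal to an absolute constant times

$$K2^{-w}\Big(\sum_{q\le t}2^{(j_q-j_t)/2}\sigma_{j_q}\Big)^2.$$

Young's convolution inequality gives $\sum\tau_t\lesssim K2^{-w}v$. Finally, $\max_t|s_t|\le M(0,N)+|s_N|$, and $\|s_N\|_2\le v^{1/2}$ by (13). This proves (17).

*Step 4. All blocks.* For $q\ge0$ let

$$\mathcal C_q=\{j:\ 2^q\le\log(2+K_j)<2^{q+1}\},\qquad v_q=\sum_{j\in\mathcal C_q}\sigma_j^2\le4^{-q}\Psi_B.$$

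Split $\mathcal C_q$ into residue classes modulo $w=2^{q+2}$. Inequality (17) applies to each of them with $K=2^{w/2}$. Adding these bounds and using the Cauchy–Schwarz inequality, we obtain

$$\Big\|\sup_J\Big|\sum_{j\in\mathcal C_q,\ j\le J}Y_j\Big|\Big\|_2\lesssim(wv_q)^{1/2}+w2^{-w/8}v_q^{1/4}\le2^{1-q/2}\Psi_B^{1/2}+w2^{-w/8}\Psi_B^{1/4}.$$

Both coefficients are summable in $q$. Together with (16), this proves the lemma. ∎

**5.2. Proof of Proposition 2.1.** Here the constants $A_i$ may depend on the noise, but not on $(c_n)$ or on the index $\ell$ below. We use the elementary bound $\Psi_B\le\log^2(2B)\,\Psi$.

Let $k=\infty$. Products of the $\zeta_n$ are then bounded Lipschitz functions of their factors. By (3) and (5), a constant multiple of $(\zeta_n)$ satisfies (11) and (12), and (7) follows from Lemma 5.2.

Let $k<\infty$. We apply the truncation of [5, Lemma 4.1] at all dyadic levels. Put $\phi_T(x)=\max(-T,\min(x,T))$, $g_0=\phi_1$, and $g_\ell=\phi_{2^\ell}-\phi_{2^{\ell-1}}$ for $\ell\ge1$. Then

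$$\zeta_n=\sum_{\ell\ge0}X_n^\ell,\qquad X_n^\ell=g_\ell(\zeta_n)-Eg_\ell(\zeta_n).$$

Write $T=2^\ell$. The function $g_\ell$ is 1-Lipschitz, $|X_n^\ell|\le2T$, and the tail assumption gives $E(X_n^\ell)^2\le A_1T^{2-k}$.

A product of variables $X_n^\ell/(2T)$ is a function of the corresponding $\zeta_n$ which is bounded by 1 and has Lipschitz constant at most $1/(2T)$. We use (3) for positive gaps and the preceding bounds for zero gaps. It follows that $(X_n^\ell)$ satisfies (12) with constant $A_2T^4$, and that

$$|EX_s^\ell X_t^\ell|\le A_2\min\big(T^{2-k},T\varepsilon_{|s-t|}\big)\le A_2T^{-2\eta}\varepsilon_{|s-t|}^\theta,$$

where $2\eta=k-2-\theta(k-1)>0$.

By (5), the sequence $T^\eta X_n^\ell/A_3$ therefore satisfies (11), and it satisfies (12) with $B=A_4T^{4+4\eta}$. Lemma 5.2 gives

$$\Big\|\sup_N\Big|\sum_{n\le N}c_nX_n^\ell\Big|\Big\|_2\le A_5(\ell+1)2^{-\eta\ell}\big(\Psi^{1/2}+\Psi^{1/4}\big).$$

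Summing over $\ell$ proves (7).

If $\Psi<\infty$, apply (7) to the gains $c_n\mathbf 1_{n\ge2^J}$. The right-hand side tends to zero as $J\to\infty$. The oscillation of the partial sums after time $2^J$ is nonincreasing in $J$, so it tends to zero a.s. ∎

**5.3. A block of almost independent signs.** The Hilbert matrix is the classical source of Menshov-type examples [9]. Narayanan [11] used its entries as biases of random signs, and then cancelled the resulting covariances, to obtain pairwise independent walks with large maxima. We use the same biases. The cancellation is done inside a Gaussian vector, so that a Lindeberg comparison controls the marginals of every order.

For probability laws put $\delta(P,P')=\sup_{|f|\le1}|\int f\,dP-\int f\,dP'|$. This distance is subadditive over products of laws.

**LEMMA 5.3.** *Let $N=Km$, where $K\ge4$ is even and $m\ge1$ is an integer. Let $c\ge1/m$ and $p=\min(1,Nc^2\ln^2K/20)$. There is a symmetric random vector $\xi\in\{-1,1\}^N$ with the following properties.*

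(a) *The law of any $q$ distinct coordinates is within $\delta$-distance $q^2K^3/(c^2N^3)$ of the law of independent symmetric signs.*

(b) *For all weights $a_1,\dots,a_N\ge c$, with $I$ running over intervals,*

$$P\Big(\max_I\Big|\sum_{n\in I}a_n\xi_n\Big|\ge\frac14\Big)\ge p\Big(1-288\sum a_n^2\Big).$$

Proof. Divide $\{1,\dots,N\}$ into consecutive intervals $I_1,\dots,I_K$ of length $m$, and put $\beta=1/(cm\ln K)\le1$. Let $\omega$ be uniform on $\{1,\dots,K\}$. Independently, let $\chi$ equal $1$ or $-1$ with probability $p/2$ each, and $0$ otherwise. Define a symmetric random vector $b$ by

$$b_n=\frac{\chi\beta}{t-\omega}\quad(n\in I_t,\ t\ne\omega),\qquad b_n=0\quad(n\in I_\omega).$$

Hilbert's inequality [8] states that the matrix with entries $1/(t-t')$ off the diagonal and zero on it has operator norm at most $\pi$. Hence, for $x\in\mathbf R^N$,

$$E\langle x,b\rangle^2\le\frac{p\beta^2\pi^2}{K}\sum_t\Big(\sum_{n\in I_t}x_n\Big)^2\le\frac{p\beta^2\pi^2m}{K}|x|^2\le\frac12|x|^2.$$

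So the covariance matrix $Q$ of $b$ satisfies $Q\le\frac12\mathrm{Id}$. Moreover,

$$Eb_n^4\le\frac{3p\beta^4}{K}\le\frac{K^3}{4c^2N^3}. \tag{18}$$

Let $W$ be a centered Gaussian vector with covariance $\mathrm{Id}-Q$, independent of $(\chi,\omega)$. Put

$$\xi_n=\operatorname{sign}(W_n+b_n).$$

(a) Let $\Gamma$ be centered Gaussian with covariance $Q$, independent of $W$. The coordinates of $W+\Gamma$ are independent standard normal variables.

Fix a set $U$ of $q$ indices and a measurable $f$ with $|f|\le1$, and put $F(x)=Ef(W_U+x)$. The vector $W_U$ has an independent summand with law $N(0,\frac12\mathrm{Id})$. Differentiating the density of this summand shows that $F$ is smooth and that

$$|\partial_y^4F(x)|\le(\sqrt2|y|)^4\,E|G^4-6G^2+3|\le4\sqrt{24}\,|y|^4\le24|y|^4,$$

where $G$ is standard normal. The vectors $b_U$ and $\Gamma_U$ have the same moments up to order three, and $E\Gamma_n^4\le3Eb_n^4$. Taylor's formula at zero gives

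$$|EF(b_U)-EF(\Gamma_U)|\le E|b_U|^4+E|\Gamma_U|^4\le4q^2\max_nEb_n^4.$$

Now (a) follows from (18).

(b) Condition on $(\chi,\omega)$ with $\chi\ne0$. On one side of $I_\omega$ there are at least $K/2$ intervals $I_t$. Let $I$ be the union of the $K/2$ nearest ones on that side. The conditional means of the $\xi_n$, $n\in I$, all have the same sign. Since $\operatorname{Var}W_n\le1$ and $|b_n|\le1$, their absolute values are at least $P(|G|\le|b_n|)\ge\frac23|b_n|$. The conditional mean of $\sum_{n\in I}a_n\xi_n$ thus has absolute value at least

$$\frac23\,c\beta m\sum_{i=1}^{K/2}\frac1i\ge\frac23\cdot\frac{\ln(K/2+1)}{\ln K}\ge\frac13.$$

It remains to bound the conditional variance. The correlation matrix $R$ of $W$ has norm at most 2. By the Schur product theorem, so do its entrywise powers. Expand $\xi_n$ in orthonormal Hermite polynomials of the standardized variable $W_n$, with coefficients $\alpha_{n,l}$. Then $\sum_l\alpha_{n,l}^2=1$, and the conditional variance equals

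$$\sum_{l\ge1}\sum_{n,n'\in I}a_n\alpha_{n,l}\,a_{n'}\alpha_{n',l}\,(R_{nn'})^l\le2\sum a_n^2.$$

Chebyshev's inequality with deviation $1/12$ proves (b), since $P(\chi\ne0)=p$. ∎

To check (8) we shall use the following observation. If the law of a pair of random vectors is within $\delta$-distance $\delta_0$ of a product law, then the covariance of a function $f$ of the first and a function $g$ of the second is at most $3\delta_0\|f\|_\infty\|g\|_\infty$ in absolute value.

**5.4. Proof of Proposition 3.1.** If $\sum c_n^2=\infty$, independent symmetric signs give a.s. divergence by the three series theorem [2]. Assume therefore that $\sum c_n^2<\infty$.

For $N=2^j$ put $\Lambda_j=c_{2N}^2N^3\varepsilon_N$. If $n\in D_{j+1}$, then $c_n\le c_{2N}$ and $n^3c_n^2\varepsilon_n\le64\Lambda_j$. The failure of (4) and the square summability give

$$\sum_j2^jc_{2^{j+1}}^2\log^2(2+\Lambda_j)=\infty,\qquad\sum_j2^jc_{2^{j+1}}^2<\infty. \tag{19}$$

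The number $H=\max(4,\sup_rr\varepsilon_r)$ is finite, because $\varepsilon$ is monotone and summable. Let $\mathcal J$ be the set of $j$ with $\Lambda_j\ge(2H)^3$ and $\sigma_j^2\le1/576$. The first series in (19) still diverges when restricted to $\mathcal J$.

For $j\in\mathcal J$, let $N=2^j$ and $c=c_{2N}\le1$. Let $K$ be the largest power of 2 with $K^3\le\Lambda_j$. Then $K\ge H$ and $K^3\le Hc^2N^2$, so $K\le cN$. Thus $m=N/K$ is an integer and $cm\ge1$.

On $D_j$ we take for $\zeta$ the vector of Lemma 5.3 with these parameters, and we denote the corresponding $p$ by $p_j$. On the other blocks we take independent symmetric signs. Different blocks are independent.

Since $\ln K$ is comparable to $\log(2+\Lambda_j)$, we have $\sum_{j\in\mathcal J}p_j=\infty$. By Lemma 5.3(b), for $j\in\mathcal J$ the maximum in (9) is at least $1/4$ with probability at least $p_j/2$. The second Borel–Cantelli lemma gives (9), and hence a.s. divergence.

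Now take two groups of indices as in (3). If no block meets both groups, they are independent. Otherwise exactly one block $D_j$ meets both, and $r<2^j$. Replacing this block by independent signs makes the two groups independent. By Lemma 5.3(a) and $K^3\le\Lambda_j$, it changes their joint law by at most $(u+v)^2\varepsilon_{2^j}\le(u+v)^2\varepsilon_r$. This proves (8). ∎

**5.5. Proof of Theorem 3.3.** In both parts the stated conditions imply (5) and the boundedness of $(L_j)$. For (i), note that $(k-2)/(k-1)>1/2$ when $3<k<\infty$. Sufficiency thus follows from Proposition 2.1. Necessity follows from two constructions.

*A stationary counterexample when $\sup r^2\varepsilon_r=\infty$.* For $i\ge1$ choose an even $K_i$ with $\ln K_i\ge200\cdot4^i$. By monotonicity of $\varepsilon$, the quantity $N^2\varepsilon_{2N}$ is unbounded along the multiples $N$ of $K_i$. Starting from $N_0=0$, we can therefore choose positive multiples $N_i\ge3N_{i-1}$ of $K_i$ such that, with $d_i^2=20/(N_i\ln^2K_i)$, the sequence $2^id_i$ decreases and

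$$d_iN_i\ge K_i,\qquad\frac{K_i^3}{d_i^2N_i^3}=\frac{K_i^3\ln^2K_i}{20N_i^2}\le2^{-i}\varepsilon_{2N_i}.$$

Lemma 5.3 applies to $(N,K,c)=(N_i,K_i,d_i)$, with $p=1$.

Mark each integer independently with probability $1/N_i$. Call a mark $x$ good if there is no other mark in $[x,x+N_i)$. The intervals $[x,x+N_i)$ attached to good marks are disjoint. Fill them with independent copies of the vector of the lemma, and fill the other sites with independent symmetric signs.

The resulting sequence $\zeta^{(i)}$ is strictly stationary and symmetric, and it is independent across gaps of length at least $2N_i$. Conditioning on the marks shows that any $q$ of its coordinates are within $\delta$-distance $q^22^{-i}\varepsilon_{2N_i}$ of independent signs.

Take these sequences independent, and put $\zeta=\sum_{i\ge1}2^{-i}\zeta^{(i)}$. Given two groups of indices with gap $r$, replace every $\zeta^{(i)}$ with $2N_i>r$ by independent signs. The groups become independent, and their joint law changes by at most $(u+v)^2\varepsilon_r$. So (8) holds.

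Let $c_n=2^id_i$ for $3N_{i-1}<n\le3N_i$. These gains are nonincreasing, and

$$\sum_nc_n^2\le60\sum_i\frac{4^i}{\ln^2K_i}<\infty.$$

With probability $(1-1/N_i)^{N_i-1}\ge1/e$ there is a good mark in $(N_i,2N_i]$. By Lemma 5.3(b), with probability at least $1/(2e)$ there is then an interval $I\subset(N_i,3N_i]$, determined by $\zeta^{(i)}$, such that

$$\Big|\sum_{n\in I}c_n2^{-i}\zeta_n^{(i)}\Big|\ge\frac14.$$

The remaining part of $\zeta$ is symmetric and independent of $\zeta^{(i)}$. Hence, with probability at least $1/(4e)$, some interval $I\subset(N_i,3N_i]$ has $|\sum_{n\in I}c_n\zeta_n|\ge1/4$. This holds for every $i$, so (2) fails.

*A counterexample when $k<\infty$ and $a\le a_0=(k-1)/(k-2)$.* Put $T_i=2^{i/(k-2)}$ for $i\ge0$. Let the variables $\xi_{i,x}$ be independent, equal to $T_i$ or $-T_i$ with probability $T_i^{-k}/2$ each, and zero otherwise. Set

$$\zeta_n=\sum_{i\ge0}\xi_{i,\lfloor n/2^i\rfloor}.$$

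Since $(T_i)$ is geometric, there is a constant $A$ such that

$$P(|\zeta_n|>t)\le\sum_{i:\ T_i>t/A}T_i^{-k}=O(t^{-k}).$$

Deleting the terms with $2^i>r$ makes the sequence independent across gaps of length $r$. It changes each coordinate by at most $\sum_{2^i>r}T_i^{1-k}=O(r^{-a_0})$ in $L^1$. So (3) holds with $C(u,v)$ proportional to $u+v$, and $(\zeta_n)\in\mathcal N(\varepsilon,k)$.

Each level $i$ has asymptotic variance $2^iT_i^{2-k}=1$. By the central limit theorem, the contribution of the first $q^2$ levels to $n^{-1/2}\sum_{n<t\le2n}\zeta_t$ tends in law to $N(0,q^2)$. The other levels contribute an independent symmetric variable. We can thus choose $n_q\ge2n_{q-1}$, with $n_0=0$ and $n_1\ge1$, such that

$$P\Big(\Big|\sum_{n_q<t\le2n_q}\zeta_t\Big|\ge q\sqrt{n_q}\Big)\ge\frac1{10}\qquad(q\ge1).$$

The gains $c_t=1/(q\sqrt{n_q})$ for $2n_{q-1}<t\le2n_q$ are square summable. The corresponding partial sums are not Cauchy in probability, so (2) fails. ∎

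## 6. APPENDIX

**Proof of Lemma 5.1.** By homogeneity, it suffices to bound $\|M(0,N)\|_4$ by an absolute constant when $\sum\mu_t\le1/3$ and $\sum\tau_t\le1/3$. Put

$$\nu_t=\mu_t+\mu_{t+1}+\tau_t,\qquad\nu(a,b)=\sum_{a<t<b}\nu_t\le1.$$

The hypothesis gives, for $a<t<b$,

$$\|m(a,t,b)\|_4\le\nu(a,b)^{1/2}+\nu_t^{1/4}. \tag{20}$$

We also have the pathwise inequality

$$M(a,b)\le\max\big(M(a,t),M(t,b)\big)+m(a,t,b). \tag{21}$$

Indeed, let $a\le i\le t$. If $|s_i-s_a|\le M(a,t)$, then $m(a,i,b)\le M(a,t)$. Otherwise $|s_t-s_i|\le M(a,t)$, and $m(a,i,b)\le m(a,t,b)+|s_t-s_i|$. The case $t\le i\le b$ is symmetric.

Writing $\nu=\nu(a,b)$, define

$$R(a,b)=\nu^{-1/4}\sum_{a<i<b}\nu_i^{5/4},\qquad\Phi(a,b)=2\nu+\nu^{5/4}-R(a,b),$$

both being zero if $\nu=0$. Then $\nu\le\Phi(a,b)\le3\nu$. We prove by induction on $b-a$ that

$$\|M(a,b)\|_4\le300\,\Phi(a,b)^{1/4}. \tag{22}$$

If $b=a+1$, then $M(a,b)=0$. If $\nu=0$, then $M(a,b)=0$ a.s. by (20). So let $\nu>0$.

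Let $\mathcal T$ be the set of $t\in(a,b)$ for which both $\nu(a,t)$ and $\nu(t,b)$ are at most $3\nu/4$. The excluded points form an initial and a final segment, each of weight less than $\nu/4$. Hence $\mathcal T$ has weight at least $\nu/2$. Choose $t\in\mathcal T$ with the smallest $\nu_t$. Then

$$R(a,b)\ge\tfrac12\,\nu^{3/4}\nu_t^{1/4}.$$

Since $t\in\mathcal T$, we also have

$$\nu(a,t)^{5/4}+\nu(t,b)^{5/4}\le(3/4)^{1/4}\nu^{5/4},\qquad R(a,t)+R(t,b)\ge(4/3)^{1/4}\big(R(a,b)-\nu_t\big).$$

Both $1-(3/4)^{1/4}$ and $(4/3)^{1/4}-1$ exceed $1/15$, and $(4/3)^{1/4}<2$. Using $\nu=\nu(a,t)+\nu_t+\nu(t,b)$, we obtain

$$\Phi(a,b)-\Phi(a,t)-\Phi(t,b)\ge\frac{\nu^{5/4}+R(a,b)}{15}\ge\frac{\nu^{3/4}}{30}\big(\nu^{1/2}+\nu_t^{1/4}\big).$$

The derivative of $x^{1/4}$ on $(0,3\nu]$ is at least $\frac14(3\nu)^{-3/4}$. Therefore

$$\Phi(a,b)^{1/4}-\big(\Phi(a,t)+\Phi(t,b)\big)^{1/4}\ge\frac{\nu^{1/2}+\nu_t^{1/4}}{300}.$$

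By (20), (21) and the induction hypothesis,

$$\|M(a,b)\|_4\le300\big(\Phi(a,t)+\Phi(t,b)\big)^{1/4}+\nu^{1/2}+\nu_t^{1/4}\le300\,\Phi(a,b)^{1/4}.$$

This proves (22). Since $\Phi(0,N)\le3$, the lemma follows. ∎

## REFERENCES

[1] P. Billingsley, *Convergence of Probability Measures*, Wiley, 1968.

[2] P. Billingsley, *Probability and Measure*, 3rd edition, Wiley, 1995.

[3] P. Doukhan and O. Brandière, *Dependent noise for stochastic algorithms*, Probab. Math. Statist. 24 (2004), pp. 381–399.

[4] P. Doukhan and S. Louhichi, *A new weak dependence condition and applications to moment inequalities*, Stochastic Process. Appl. 84 (1999), pp. 313–342.

[5] P. Doukhan and O. Wintenberger, *An invariance principle for weakly dependent stationary general models*, Probab. Math. Statist. 27 (2007); arXiv:math/0603221.

[6] V. F. Gaposhkin, *On the convergence of series of weakly multiplicative systems of functions*, Math. USSR-Sb. 18 (1972), pp. 361–372.

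[7] V. F. Gaposhkin, *Convergence of series connected with stationary sequences*, Math. USSR-Izv. 9 (1975), pp. 1297–1321.

[8] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd edition, Cambridge University Press, 1952.

[9] B. S. Kashin and A. A. Saakyan, *Orthogonal Series*, American Mathematical Society, 1989.

[10] M. Longnecker and R. J. Serfling, *Moment inequalities for $S_n$ under general dependence restrictions, with applications*, Z. Wahrsch. Verw. Gebiete 43 (1978), pp. 1–21.

[11] S. Narayanan, *Pairwise independent random walks can be slightly unbounded*, arXiv:1807.04910 (2018); later titled *3-wise independent random walks can be slightly unbounded*.

[12] H. H. Nguyen, Q. Nguyen, A. D. Nguyen and S. T. Maguluri, *Almost sure convergence of nonlinear stochastic approximation: an interplay of noise and step size*, arXiv:2602.10580 (2026).

[13] K. Tandori, *Über die orthogonalen Funktionen. I*, Acta Sci. Math. (Szeged) 18 (1957), pp. 57–130.
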